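\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,float}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eqdef}{\overset{\text{def}}{=}}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\prox}{prox}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}

\title{\bf Communication Acceleration of Local Gradient Methods:\\
A Short Proof via the Proximal Point Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{SKR} showed that their Accelerated Primal-Dual Algorithm (APDA) keeps its
accelerated linear rate when the primal prox is replaced by $\cO(\kappa^{1/2})$,
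$\cO(\kappa^{1/3})$ or $\cO(\kappa^{1/4})$ steps of a gradient-based method. We give a
short proof of this theorem, for the same algorithm and under the same assumptions.
For one admissible choice of parameters, the correction term in the dual update of
APDA is exactly a primal extrapolation. The algorithm is then an inexact proximal
point method in a fixed norm. One identity shows how much the squared distance to
the solution drops in each step, and two triangle inequalities show that the drop is
a fixed fraction of that squared distance. A second short argument, not needed for the theorem,
recovers the original distance bound for the original parameter values.
\end{abstract}

\section{Introduction}

In federated learning, clients save communication by taking several gradient steps
on their own data between synchronizations. \citet{ProxSkip} proved that this can
reduce the number of communication rounds from $\widetilde\cO(\kappa)$ to
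$\widetilde\cO(\sqrt\kappa)$, where $\kappa$ is the condition number. Their method,
ProxSkip, takes about $\kappa^{1/2}$ local steps per round on average.
\citet{SKR} reached the same number of rounds with a fixed number of local steps,
as small as $\cO(\kappa^{1/4})$.

\subsection{Towards a short proof}

The latter result comes from a general theorem on saddle-point problems
\citep[Theorem~2]{SKR}. Its proof bounds the primal error, the dual error and a
lagged inner product in three lemmas. These are combined in a five-term Lyapunov
function involving two consecutive iterates and the exact prox point. The first
iteration and the nonnegativity of that function each need a further argument.
We show that tracking one squared distance is enough.

\subsection{Problem formulation}

Let $K:\R^{d_x}\to\R^{d_y}$ be a nonzero linear map with operator norm $L_{xy}$.
We study the problem $\min_x G(x)+F(Kx)$ in its saddle-point form
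\begin{equation}\label{eq:problem}
\min_{x\in\R^{d_x}}\max_{y\in\R^{d_y}}\ \big\{G(x)+\la y,Kx\ra-F^\star(y)\big\},
\end{equation}
where $F^\star$ is the conjugate of $F$. The assumptions are those of \citet{SKR}.

\begin{assumption}\label{as:G}
$G:\R^{d_x}\to\R$ is $\mu_x$-strongly convex and has an $L_x$-Lipschitz gradient.
\end{assumption}

\begin{assumption}\label{as:F}
$F$ is a closed proper convex function on $\R^{d_y}$, and \eqref{eq:problem} has a
solution, that is, a pair with
\begin{equation}\label{eq:opt}
\nabla G(x^\star)+K^\top y^\star=0,\qquad Kx^\star\in\partial F^\star(y^\star).
\end{equation}
\end{assumption}

\begin{assumption}\label{as:K}
For some $\mu_{xy}>0$, either {\rm(a)} $\mu_{xy}^2\le\lambda_{\min}(KK^\top)$, or
{\rm(b)} $\mu_{xy}^2\le\lambda^+_{\min}(KK^\top)$ and
$\partial F^\star(y)\subseteq\range K$ for all $y$. Here $\lambda^+_{\min}$ is the
smallest positive eigenvalue.
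\end{assumption}

We write $\kappa_x\eqdef L_x/\mu_x\ge1$ and $\kappa_{xy}\eqdef L_{xy}/\mu_{xy}\ge1$.
The point $x^\star$ is unique, and the dual solutions form a closed convex set.
From now on, $y^\star$ is the dual solution nearest to the starting point $y^0$.

We use two textbook facts. The operator $\partial F^\star$ is maximally monotone
\citep{Rock70}, and $\nabla G$ is strongly monotone and cocoercive
\citep[Section~2.1]{Nesterov04}:
\begin{equation}\label{eq:G}
\la\nabla G(x)-\nabla G(x^\star),x-x^\star\ra\ \ge\
\max\Big\{\mu_x\|x-x^\star\|^2,\ \tfrac1{L_x}\|\nabla G(x)-\nabla G(x^\star)\|^2\Big\}.
\end{equation}

\subsection{APDA with Inexact Prox}

Algorithm~\ref{alg} is Algorithm~2 of \citet{SKR}. The term with $\beta_y$ originates
with \citet{KGR}.

\begin{algorithm}[H]
\caption{APDA with Inexact Prox \citep{SKR}}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input}: $x^0$, $y^0$, $\bar y^0=y^0$; parameters
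$\eta_x,\eta_y,\beta_y>0$, $\theta\in[0,1]$, $T$; inner method $\cM$
\For{$k=0,1,\dots$}
\State Obtain $\hat x^k$ by $T$ steps of $\cM$, started at $x^k$, on
$\Psi^k(x)\eqdef G(x)+\frac1{2\eta_x}\|x-x^k+\eta_xK^\top\bar y^k\|^2$
\State $x^{k+1}=x^k-\eta_x\big(\nabla G(\hat x^k)+K^\top\bar y^k\big)$
\State $y^{k+1}=\prox_{\eta_yF^\star}\big(y^k+\eta_yK\hat x^k
-\eta_y\beta_yK(\nabla G(\hat x^k)+K^\top y^k)\big)$
\State $\bar y^{k+1}=y^{k+1}+\theta(y^{k+1}-y^k)$
\EndFor
\end{algorithmic}
\end{algorithm}

Line 5 means that, for some $s^{k+1}\in\partial F^\star(y^{k+1})$,
\begin{equation}\label{eq:dual}
\tfrac1{\eta_y}(y^k-y^{k+1})
=s^{k+1}-K\hat x^k+\beta_yK\big(\nabla G(\hat x^k)+K^\top y^k\big).
\end{equation}
We measure accuracy by the weighted distance that the original analysis also controls,
\[
R^k\eqdef\tfrac1{\eta_x}\|x^k-x^\star\|^2+\tfrac1{\eta_y}\|y^k-y^\star\|^2,
\]
and call $(x^k,y^k)$ an $\varepsilon$-solution if $R^k\le\varepsilon R^0$.

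\subsection{Related Work}

\citet{HeYuan} observed that the method of \citet{CP} is a proximal point method in
a suitable norm, and we use their norm. Proximal steps with a relative error,
followed by an extragradient step, are due to \citet{SS}. For their use in federated
learning, see \citet{JRS}. Deducing a linear rate from a descent inequality and an
error bound goes back at least to \citet{Rock76}.

Two papers are closest to our argument. \citet{ALN} combine the first two ideas and
obtain an inexact Chambolle--Pock method. With our parameters, Algorithm~\ref{alg} is
an instance of their framework, and our descent step is the computation in their
Proposition~2.3 with the monotonicity term retained. They prove weak convergence,
and leave aside rates and inner iteration counts (see their Remark~2.8).
\citet{Dirren} prove that the \emph{exact} Chambolle--Pock method is a contraction
in case (a) of Assumption~\ref{as:K}, at a rate given by a Lipschitz constant of the
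inverse of the saddle-point operator. An earlier linear rate in that case is due to
\citet{WangXiao}.

Related guarantees are known for other algorithms. \citet{5GCS} combine inexact local
prox steps with client sampling. \citet{KSR}, \citet{LiGrigas} and \citet{CSR} use
Nesterov momentum to get accelerated linear rates with no inner loop for the prox of
$G$, and such methods can need fewer gradients. These results do not cover
Algorithm~\ref{alg}. Our aim is a simpler proof, not a new best complexity.

\section{Summary of Contributions}

\begin{table}[H]
\centering\small
\caption{Three analyses of Algorithm~\ref{alg}.}\label{tab}
\smallskip
\begin{tabular}{lccc}
\toprule
 & \citet{SKR} & Appendix~\ref{app:main} & Appendix~\ref{app:orig}\\
\midrule
Parameters & original & $\theta=0$, $\beta_y=\eta_x$ & original\\
Lyapunov function & five terms & one squared norm & three squares\\
\quad involves the previous iterate & yes & no & yes\\
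\quad involves the exact prox point & yes & no & no\\
\quad proof of its sign uses $\cM$ & yes & no & no\\
Separate case $k=0$ & yes & no & no\\
\bottomrule
\end{tabular}
\end{table}

\subsection{A short proof of the main theorem}

The theorem of \citet{SKR} asserts that there exist parameters for which
Algorithm~\ref{alg} has a certain complexity. We restate it as
Theorem~\ref{thm:main} and prove it in full in Section~\ref{sec:ppm} and
Appendix~\ref{app:main}. We add two observations to the known tools above.
\begin{itemize}
\item[i)] For $\theta=0$ and $\beta_y=\eta_x$, the algorithm is an inexact proximal
point method. The correction term then needs no estimate, and there are no lagged terms.
\item[ii)] The drop in squared distance contains the left-hand side of \eqref{eq:G}.
If this term is kept in the error bound, the accelerated rate follows from the
triangle inequality.
\end{itemize}

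\subsection{The original parameters}

The appendix of \citet{SKR} uses other parameter values, with $\theta$ close to $1$.
In Appendix~\ref{app:orig} we recover their distance bound for exactly those values,
with the same contraction factor. That appendix is not used elsewhere.
Table~\ref{tab} compares the three arguments.

\section{From APDA to the Proximal Point Method}\label{sec:ppm}

Let $\theta=0$ and $\beta_y=\eta_x$. Then $\bar y^k=y^k$, and line 4 shows that the
last term of \eqref{eq:dual} equals $K(x^k-x^{k+1})$. Lines 4 and 5 therefore read
\begin{equation}\label{eq:key}
\underbrace{\begin{pmatrix}\frac1{\eta_x}I&-K^\top\\[2pt]-K&\frac1{\eta_y}I\end{pmatrix}}_{P}
\begin{pmatrix}x^k-x^{k+1}\\[2pt] y^k-y^{k+1}\end{pmatrix}
=\begin{pmatrix}\nabla G(\hat x^k)+K^\top y^{k+1}\\[2pt] s^{k+1}-K\hat x^k\end{pmatrix}.
\end{equation}
Put $z^k\eqdef(x^k,y^k)$, $\hat z^k\eqdef(\hat x^k,y^{k+1})$ and
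$z^\star\eqdef(x^\star,y^\star)$. Then \eqref{eq:key} says that
$P(z^k-z^{k+1})\in\cB(\hat z^k)$, where
$\cB(x,y)\eqdef(\nabla G(x)+K^\top y,\ \partial F^\star(y)-Kx)$ is the monotone
operator whose zeros solve \eqref{eq:problem}. This is the proximal point method for
the quadratic form $\|z\|_P^2\eqdef\la Pz,z\ra$, except that $\cB$ is evaluated at
$\hat z^k$ instead of $z^{k+1}$.

Such steps are analyzed with the identity
\begin{equation}\label{eq:four}
\|u-u^\star\|^2-\|u^+-u^\star\|^2
=2\la u-u^+,\hat u-u^\star\ra+\|u-\hat u\|^2-\|u^+-\hat u\|^2.
\end{equation}
It holds for any four points and any inner product, as one sees by expanding both
squares on the left around $\hat u$.

\section{Complexity of APDA with Inexact Prox (Algorithm~\ref{alg})}

\subsection{Inner methods that make the gradient small}

We say that $\cM$ has \emph{order} $\alpha>0$ with constant $A$ if it evaluates one
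gradient per step and
\begin{equation}\label{eq:inner}
\|\nabla\Psi(w^T)\|^2\le\frac{AL^2\|w^0-w^\star\|^2}{T^\alpha}
\end{equation}
for every convex $L$-smooth $\Psi$ with minimizer $w^\star$, every starting point
$w^0$ and every even $T\ge2$. Here $w^T$ is the output after $T$ steps.
\citet{SKR} build three such methods from gradient descent (GD), Nesterov's fast
gradient method (FGD) and the method OGM-G of \citet{KimFessler}, which they call
FSFOM. Below, ``X+Y'' means $T/2$ steps of X followed by $T/2$ steps of Y.

\begin{lemma}\label{lem:inner}
GD, FGD+GD and FGD+FSFOM satisfy \eqref{eq:inner} with $(\alpha,A)=(2,4)$, $(3,32)$
and $(4,128)$, respectively.
\end{lemma}

These rates are known. Appendix~\ref{app:inner} recalls the derivation.

\subsection{The method converges linearly}

\begin{theorem}[{\citealp[Theorem~2]{SKR}}]\label{thm:main}
Suppose that Assumptions~\ref{as:G}--\ref{as:K} are satisfied and that $\cM$ has order
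$\alpha$. For suitable parameters and every $\varepsilon\in(0,\frac12]$,
Algorithm~\ref{alg} reaches an $\varepsilon$-solution of \eqref{eq:problem} after
\[
\cO\Big(\max\big\{\kappa_x^{1/2}\kappa_{xy},\,\kappa_{xy}^2\big\}\log\tfrac1\varepsilon\Big)
\quad\text{and}\quad
\cO\Big(\max\big\{\kappa_x^{\frac{2+\alpha}{2\alpha}}\kappa_{xy},\,
\kappa_x^{\frac1\alpha}\kappa_{xy}^2\big\}\log\tfrac1\varepsilon\Big)
\]
evaluations of the prox of $F^\star$ and of $\nabla G$, respectively. The hidden
constants depend only on $\alpha$ and $A$. In particular, the second maximum is
\begin{itemize}
\item[(i)] $\max\{\kappa_x\kappa_{xy},\,\kappa_x^{1/2}\kappa_{xy}^2\}$ for GD,
\item[(ii)] $\max\{\kappa_x^{5/6}\kappa_{xy},\,\kappa_x^{1/3}\kappa_{xy}^2\}$ for FGD+GD,
\item[(iii)] $\max\{\kappa_x^{3/4}\kappa_{xy},\,\kappa_x^{1/4}\kappa_{xy}^2\}$ for FGD+FSFOM.
\end{itemize}
\end{theorem}

The explicit parameters and the proof are in Appendix~\ref{app:main}. The proof also
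applies when the prox of $G$ is exact, since then $\hat x^k=x^{k+1}$. This gives
Theorem~1 of \citet{SKR} as well.

\section{Application to Federated and Decentralized Optimization}

We recall how the communication bounds follow. Let
$G(x_1,\dots,x_n)=\sum_if_i(x_i)$, where each $f_i$ is $L_x$-smooth and
$\mu_x$-strongly convex. Let $F$ be the indicator of $\{0\}$, and let $K$ be symmetric
with kernel $\{x_1=\dots=x_n\}$. Then $F^\star=0$, so case (b) of
Assumption~\ref{as:K} applies. Since $\Psi^k$ is separable, the three inner methods
need no communication.

With a server, let $K$ subtract the average from each $x_i$, so that $\kappa_{xy}=1$.
Theorem~\ref{thm:main} gives $\widetilde\cO(\sqrt{\kappa_x})$ rounds with
$\cO(\kappa_x^{1/\alpha})$ local steps each.

On a network, let $W$ be a symmetric positive semidefinite gossip matrix with the same
kernel and with positive eigenvalues in $[1,\chi]$, where $\chi>1$. Following
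\citet{Scaman}, take $K=q(W)$ with
\[
q(t)=1-C_m\Big(\frac{\chi+1-2t}{\chi-1}\Big)\Big/C_m\Big(\frac{\chi+1}{\chi-1}\Big),
\qquad m=\lceil\sqrt\chi\,\rceil,
\]
where $C_m$ is the Chebyshev polynomial of degree $m$. The denominator is at least
$3$, because $C_m(1+r)\ge1+m^2r$ for $r\ge0$. Thus $q(0)=0$ and
$q([1,\chi])\subseteq[\frac23,\frac43]$, so we may take $\kappa_{xy}\le2$. A product
with $K$ costs $m$ rounds. We get $\widetilde\cO(\sqrt{\kappa_x\chi})$ rounds and
$\widetilde\cO(\kappa_x^{(2+\alpha)/(2\alpha)})$ gradients per client, which are the
bounds in Theorem~3 of \citet{SKR}.

\clearpage
\part*{Appendix}
\appendix

\section{Analysis of APDA with Inexact Prox as a Proximal Point Method}\label{app:main}

\subsection{Two lemmas}

Both lemmas hold for all values of $\theta$ and $\beta_y$. The first says that the
inner method makes a small relative error.

\begin{lemma}\label{lem:rel}
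Let $\cM$ satisfy \eqref{eq:inner} with $T^\alpha\ge16A(1+\eta_xL_x)^2$. Then
$\|x^{k+1}-\hat x^k\|\le\frac13\|x^k-\hat x^k\|$ for all $k\ge0$.
\end{lemma}

\begin{proof}
By line 4, $\eta_x\nabla\Psi^k(\hat x^k)=\hat x^k-x^{k+1}$. Let $e$ be the norm of this
vector, and let $w$ minimize $\Psi^k$. Since $\Psi^k$ is $(L_x+\eta_x^{-1})$-smooth,
\eqref{eq:inner} gives $4e\le\|x^k-w\|$. Since $\Psi^k$ is $\eta_x^{-1}$-strongly
convex, $\|\hat x^k-w\|\le e$. Hence $4e\le\|x^k-\hat x^k\|+e$.
\end{proof}

The second lemma deals with a possible kernel of $K^\top$. When there is one, the
inequality below fails for general $y$ in place of $y^k$, and the choice of $y^\star$
matters.

\begin{lemma}\label{lem:range}
$\|K^\top(y^k-y^\star)\|\ge\mu_{xy}\|y^k-y^\star\|$ for all $k\ge0$.
\end{lemma}

\begin{proof}
Case (a) of Assumption~\ref{as:K} is immediate. In case (b) it suffices to show that
$y^k-y^\star\in\range K$. By \eqref{eq:dual}, $y^{k+1}-y^k\in\range K$, so we only need
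this for $k=0$. Let $u\in\ker K^\top$. Whenever $s\in\partial F^\star(y)$, the vector
$s-Kx^\star$ is orthogonal to $u$, and so
\[
\la s-Kx^\star,y-(y^\star+u)\ra=\la s-Kx^\star,y-y^\star\ra\ge0 .
\]
Maximal monotonicity gives $Kx^\star\in\partial F^\star(y^\star+u)$, so $y^\star+u$ is
also a dual solution. As $y^\star$ is the one nearest to $y^0$, we get
$y^0-y^\star\in(\ker K^\top)^\perp=\range K$.
\end{proof}

\subsection{Detailed theorem}

\begin{theorem}\label{thm:formal}
In the setting of Theorem~\ref{thm:main}, choose
\[
\theta=0,\qquad
\beta_y=\eta_x=\frac1{2\kappa_{xy}\sqrt{L_x\mu_x}},\qquad
\eta_y=\frac1{4L_{xy}^2\eta_x},
\]
and let $T$ be the least positive even integer with $T^\alpha\ge16A(1+\eta_xL_x)^2$.
Then, for all $k\ge0$,
\[
R^k\le3\Big(1-\frac1Q\Big)^kR^0,\qquad
Q\eqdef3\sqrt{\kappa_x}\,\kappa_{xy}+37\kappa_{xy}^2 .
\]
\end{theorem}

\begin{proof}
The choice of $\eta_y$ gives $2|\la Kx,y\ra|\le\|x\|\|y\|/\sqrt{\eta_x\eta_y}$, so
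\begin{equation}\label{eq:norm}
\frac12\Big(\frac{\|x\|^2}{\eta_x}+\frac{\|y\|^2}{\eta_y}\Big)
\le\|(x,y)\|_P^2\le
\frac32\Big(\frac{\|x\|^2}{\eta_x}+\frac{\|y\|^2}{\eta_y}\Big).
\end{equation}
It therefore suffices to prove $\Delta^{k+1}\le(1-1/Q)\Delta^k$ for
$\Delta^k\eqdef\|z^k-z^\star\|_P^2$. Fix $k$ and put
\[
g\eqdef\nabla G(\hat x^k)-\nabla G(x^\star),\qquad
a\eqdef\la g,\hat x^k-x^\star\ra^{1/2},\qquad
b\eqdef\|x^k-\hat x^k\|,\qquad
D\eqdef2a^2+\frac{b^2}{3\eta_x}.
\]

\paragraph{Showing that $\Delta^k-\Delta^{k+1}\ge D$.}
Pair \eqref{eq:key} with $\hat z^k-z^\star$ and use \eqref{eq:opt}. The two terms
$\pm\la K(\hat x^k-x^\star),y^{k+1}-y^\star\ra$ cancel, and monotonicity of
$\partial F^\star$ gives
\[
\la P(z^k-z^{k+1}),\hat z^k-z^\star\ra
=a^2+\la s^{k+1}-Kx^\star,y^{k+1}-y^\star\ra\ge a^2 .
\]
Now apply \eqref{eq:four} in the inner product defined by $P$:
\[
\Delta^k-\Delta^{k+1}
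\ge2a^2+\|z^k-\hat z^k\|_P^2-\|z^{k+1}-\hat z^k\|_P^2
\ge2a^2+\frac{b^2}{2\eta_x}-\frac{b^2}{9\eta_x}\ge D .
\]
The middle step uses \eqref{eq:norm} for the first norm, and Lemma~\ref{lem:rel} with
$z^{k+1}-\hat z^k=(x^{k+1}-\hat x^k,0)$ for the second.

\paragraph{Showing that $\Delta^k\le QD$.}
By line 4 and \eqref{eq:opt}, $K^\top(y^k-y^\star)=\frac1{\eta_x}(x^k-x^{k+1})-g$. By
Lemma~\ref{lem:rel}, $\|x^k-x^{k+1}\|\le\frac43b$. The triangle inequality,
\eqref{eq:G} and Lemma~\ref{lem:range} thus give
\[
\|x^k-x^\star\|\le\frac a{\sqrt{\mu_x}}+b,\qquad
\mu_{xy}\|y^k-y^\star\|\le\sqrt{L_x}\,a+\frac{4b}{3\eta_x}.
\]
Square both bounds using the Cauchy--Schwarz inequality
$(c_1a+c_2b)^2\le(\frac12c_1^2+3\eta_xc_2^2)D$. Since
$1/(\eta_y\mu_{xy}^2)=4\eta_x\kappa_{xy}^2$, we obtain
\[
R^k\le\Big(\frac1{2\mu_x\eta_x}+3+2\kappa_{xy}^2L_x\eta_x+\frac{64}3\kappa_{xy}^2\Big)D
=\Big(2\sqrt{\kappa_x}\,\kappa_{xy}+3+\frac{64}3\kappa_{xy}^2\Big)D\le\frac23QD .
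\]
Hence $\Delta^k\le\frac32R^k\le QD\le Q(\Delta^k-\Delta^{k+1})$, as required.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

By Theorem~\ref{thm:formal}, $\lceil Q\log(3/\varepsilon)\rceil$ iterations produce an
$\varepsilon$-solution. Each uses one prox of $F^\star$ and $T+1$ gradients of $G$.
Since $\eta_xL_x=\sqrt{\kappa_x}/(2\kappa_{xy})\le\sqrt{\kappa_x}$, we have
$T+1=\cO(\kappa_x^{1/\alpha})$. This gives both bounds, and Lemma~\ref{lem:inner} gives
(i)--(iii). \qed

\medskip
Our ratio $\eta_y/\eta_x=L_x\mu_x/\mu_{xy}^2$ is twice that of \citet{SKR}. Using
their weights in $R^k$ would therefore change $\varepsilon$ by a factor of at most $2$.

\section{Analysis of APDA with Inexact Prox for the Original Parameters}\label{app:orig}

For $\theta$ close to $1$, we apply \eqref{eq:four} in the Euclidean norm to the shifted
point
\[
v^k\eqdef x^k-\eta_xK^\top(\bar y^k-y^k),
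\]
which plays the role of the corrector point of \citet{DST}. The result implies the
distance bound in Theorem~8 of \citet{SKR}, whose right-hand side is at least
$\theta^kR^0$.

\begin{theorem}\label{thm:orig}
Suppose that Assumptions~\ref{as:G}--\ref{as:K} are satisfied, that $\cM$ satisfies
\eqref{eq:inner} with $T^\alpha\ge20A(1+\sqrt{\kappa_x})^2$, and that
\begin{gather*}
\eta_x=\frac1{4\kappa_{xy}\sqrt{L_x\mu_x}},\qquad
\eta_y=\frac{\sqrt{L_x\mu_x}}{8L_{xy}\mu_{xy}},\\
\beta_y=\min\Big\{\frac1{L_x},\frac1{2L_{xy}^2\eta_y}\Big\},\qquad
\theta=\max\Big\{\frac2{2+\mu_x\eta_x},\,1-\mu_{xy}^2\beta_y\eta_y\Big\}.
\end{gather*}
Then $\frac1{2\eta_x}\|x^k-x^\star\|^2+\frac1{\eta_y}\|y^k-y^\star\|^2\le\theta^kR^0$
for all $k\ge0$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:rel} applies, and the parameters satisfy
\[
32\eta_x\eta_yL_{xy}^2=1,\quad \mu_x\eta_x\le\tfrac14,\quad
\beta_y=\min\{\tfrac1{L_x},16\eta_x\},\quad
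0\le1-\theta\le\min\{\tfrac12\mu_x\eta_x,\ \mu_{xy}^2\beta_y\eta_y\}.
\]
Define
\[
V^k\eqdef\tfrac1{\eta_x}\|v^k-x^\star\|^2+\tfrac1{\eta_x}\|v^k-x^k\|^2
+\tfrac1{\eta_y}\|y^k-y^\star\|^2 .
\]
Then $V^0=R^0$, and $V^k$ dominates the left-hand side of the claim. It remains to show
$V^{k+1}\le\theta V^k$. Fix $k$, let $g\eqdef\nabla G(\hat x^k)-\nabla G(x^\star)$, and put
\[
d\eqdef\hat x^k-x^\star,\quad p\eqdef K^\top(y^k-y^\star),\quad
h\eqdef K^\top(y^{k+1}-y^k),\quad S\eqdef\|v^k-\hat x^k\|^2+\|v^k-x^k\|^2 .
\]
Lines 4--6 and \eqref{eq:opt} give $v^{k+1}=x^{k+1}-\theta\eta_xh$ and
\[
\tfrac1{\eta_x}(v^k-v^{k+1})=g+p+\theta h,\qquad
\tfrac1{\eta_y}(y^k-y^{k+1})=(s^{k+1}-Kx^\star)-Kd+\beta_yK(g+p).
\]
Apply \eqref{eq:four} with $(u,u^+,\hat u,u^\star)$ equal to
$(v^k,v^{k+1},\hat x^k,x^\star)$ and to $(y^k,y^{k+1},y^{k+1},y^\star)$. Using
monotonicity of $\partial F^\star$ and
$\frac1{\eta_y}\|y^{k+1}-y^k\|^2\ge32\eta_x\|h\|^2$, we get
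$V^k-V^{k+1}\ge E_1+E_2+E_3+32\eta_x\|h\|^2$, where
\begin{alignat*}{2}
E_1&\eqdef2\la g,d\ra-2(1-\theta)\la h,d\ra
&&\ \ge\ \tfrac34\mu_x\|d\|^2+\beta_y\|g\|^2-\eta_x\|h\|^2,\\
E_2&\eqdef2\beta_y\la g+p,p+h\ra
&&\ \ge\ \beta_y\|p\|^2-\beta_y\|g\|^2-16\eta_x\|h\|^2,\\
E_3&\eqdef\tfrac1{\eta_x}\big(S-\|v^{k+1}-\hat x^k\|^2-\|v^{k+1}-x^{k+1}\|^2\big)
&&\ \ge\ 2\mu_xS-3\eta_x\|h\|^2 .
\end{alignat*}
The three lower bounds are obtained as follows.
\begin{itemize}
\item For $E_1$, use \eqref{eq:G} and
$2(1-\theta)\la h,d\ra\le\mu_x\eta_x\|h\|\|d\|\le\frac14\mu_x\|d\|^2+\mu_x\eta_x^2\|h\|^2$.
\item For $E_2$, use $2\la g+p,p+h\ra=\|p\|^2-\|g\|^2-\|h\|^2+\|g+p+h\|^2$, as in
\citet{SKR}.
\item For $E_3$, note that $\|v^{k+1}-x^{k+1}\|\le\eta_x\|h\|$, and that
$\|x^{k+1}-\hat x^k\|^2\le\frac29S$ by Lemma~\ref{lem:rel}. Hence
$\|v^{k+1}-\hat x^k\|^2\le\frac49S+2\eta_x^2\|h\|^2$. Finally,
$\frac5{9\eta_x}\ge2\mu_x$.
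\end{itemize}
Add the bounds, then use $\|v^k-x^\star\|^2\le\frac32\|d\|^2+3\|v^k-\hat x^k\|^2$ and
Lemma~\ref{lem:range}:
\begin{align*}
V^k-V^{k+1}&\ge\tfrac34\mu_x\|d\|^2+2\mu_xS+\beta_y\|p\|^2\\
&\ge\tfrac{\mu_x}2\big(\|v^k-x^\star\|^2+\|v^k-x^k\|^2\big)
+\beta_y\mu_{xy}^2\|y^k-y^\star\|^2\ \ge\ (1-\theta)V^k.\qedhere
\end{align*}
\end{proof}

\section{Proof of Lemma~\ref{lem:inner}}\label{app:inner}

This is the two-phase argument of \citet{Nesterov12}, also used by \citet{SKR}. Let
$\delta(u)\eqdef\Psi(u)-\Psi(w^\star)$, and let $u^j$ be the output of $j\ge1$ steps
from $u^0$, with stepsize $1/L$ for GD and FGD. Then
\begin{alignat*}{2}
\text{GD:}\quad&\delta(u^j)\le\frac{L\|u^0-w^\star\|^2}{2j},\qquad&
\text{FGD:}\quad&\delta(u^j)\le\frac{2L\|u^0-w^\star\|^2}{j^2},\\
\text{GD:}\quad&\|\nabla\Psi(u^j)\|^2\le\frac{2L\,\delta(u^0)}{j},\qquad&
\text{FSFOM:}\quad&\|\nabla\Psi(u^j)\|^2\le\frac{4L\,\delta(u^0)}{j^2}.
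\end{alignat*}
The first row follows from Theorems~3.1 and~4.4 of \citet{BT}, and the last bound from
Theorem~6.1 of \citet{KimFessler}. For the remaining bound, a GD step from $u$ lowers
$\Psi$ by at least $\|\nabla\Psi(u)\|^2/(2L)$, and the gradient norm never increases
along GD because $I-\frac1L\nabla\Psi$ is nonexpansive.

Take $j=T/2$. Apply a bound from the first row to the first $j$ steps, and a bound from
the second row to the last $j$ steps. Then $\|\nabla\Psi(w^T)\|^2$ is at most
$L^2\|w^0-w^\star\|^2$ times $1/j^2=4/T^2$ for GD, $4/j^3=32/T^3$ for FGD+GD, and
$8/j^4=128/T^4$ for FGD+FSFOM. \qed

\end{document}
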